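\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\inv}{^{\leftarrow}}

\title{Slope-Weighted Conformal Risk Control\\
for Interval Deep Evidential Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interval Deep Evidential Classification (IDEC) surrounds the prediction of one
network with a credal set, whose width is calibrated on $m$ inputs so that the
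expected error relative to a reference model stays within a budget. The existing
rule adds the worst case correction of conformal risk control, and leaves an
amount of order $m^{-1}$ of the budget unused. In this paper, we replace that
correction by an explicit Choquet integral of the calibration errors, weighted by
their slopes. The new rule is deterministic and has the same finite sample
guarantee under the same exchangeability assumption. Its width is strictly
smaller whenever the existing width is positive and finite. Under independent
sampling from any population whose error at zero width exceeds the budget, the
unused budget falls to $O(m^{-3/2})$, and to $O(m^{-2})$ for almost every such
budget. A matching lower bound shows that no deterministic symmetric improvement
of the existing rule can attain $o(m^{-3/2})$ for all these populations. The
construction requires three scalar root searches and one sorting step, and
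extends to other bounded, convex and nonincreasing losses.
\end{abstract}

\section{Introduction}

A credal classifier reports a set of plausible class distributions, and the size
of this set determines how informative its predictions are \citep{walley}.
Interval Deep Evidential Classification (IDEC), introduced by \citet{idec},
builds the set from a single network by allowing multiplicative perturbations of
width $d$. To choose $d$, these authors compare the set with that of a more
expensive reference model on $m$ calibration inputs. Their main calibration
result \citep[Theorem~5.8]{idec} applies conformal risk control \citep{crc}, and
bounds the expected approximation error at a new input by a budget $\zeta$.

The rule charges the unseen input an error of one, the largest possible value.
The selected width is minimal for this particular criterion, but it need not be
minimal for the guarantee. Part of the budget remains unused, and the credal sets
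are wider than necessary. This matters most when $(m+1)\zeta$ is moderate, as
happens with tight budgets or costly reference evaluations.

We determine the order to which this unused budget can be reduced. An exact
identity shows that the correction needed is an average of the errors in which
each input is weighted by the rate at which its error decreases with $d$. The
IDEC error is convex in $d$ and has a bounded slope, so this average can be
bounded without observing the new input. Using the bound as the correction
preserves the guarantee and reduces the unused budget from order $m^{-1}$ to
$O(m^{-3/2})$, which is the best order available to deterministic symmetric
improvements.

\paragraph{Conformal Risk Control and Related Approaches.}
For monotone losses in $[0,1]$, \citet[Theorem~2]{crc} bound the unused budget
of conformal risk control by $2/(m+1)$, under independent sampling and a
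continuity condition. \citet{yeh} replace the constant correction by a known
envelope of the loss. For IDEC, no envelope below one holds for all predictors
(Example~\ref{ex:binary}). \citet{nonmonotone} relates risk control to
leave-one-out stability, and uses a Lipschitz constant and a lower bound on the
slope of the empirical risk to obtain stability of order $m^{-1}$.

The closest work is that of \citet{bai}, who show that conformal risk control
can be improved on every calibration sample. Their recertification step computes
the unused budget for each possible value of the new input, and shares it among
the $m+1$ inputs. For convex losses, repeating the step converges to an
admissible rule. We use their leave-one-out description of validity, but our
construction is different: it needs neither iteration nor a search over inputs,
and it comes with a rate in $m$. Section~\ref{sec:recert} shows that, under a
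mild condition, any fixed number of recertification steps with equal sharing
still leaves a budget of order $m^{-1}$ unused.

\citet{qiao} treat the case in which the parameter is a probability that
multiplies a scalar loss. For this linear family they obtain an admissible rule
from an exact product identity. IDEC errors have different shapes and kinks at
different inputs, and a kink is what produces our lower bound. Methods that adapt
the calibrated family to the input, such as that of \citet{recirc}, address a
separate source of inefficiency; here the family is held fixed. Finally, taking
the worst case over an unseen observation is the idea behind full conformal
prediction \citep{vovk}, and removing a bias of order $m^{-1}$ by leave-one-out
calculations goes back to the jackknife \citep{quenouille}.

\paragraph{Contributions and structure of the paper.}
We establish three results.
\begin{itemize}
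\item \textbf{A smaller width with the same guarantee.}
Theorem~\ref{thm:valid} gives the guarantee of \citet[Theorem~5.8]{idec}, under
the same hypotheses, for an explicit width that is strictly smaller whenever
theirs is positive and finite.

\item \textbf{A faster rate for the unused budget.}
Theorem~\ref{thm:rate} shows that the existing rule leaves $\Theta(m^{-1})$
unused. Ours leaves $O(m^{-3/2})$, and $O(m^{-2})$ for almost every budget. No
smoothness of the input distribution is assumed.

\item \textbf{Optimality of the exponent.}
Theorem~\ref{thm:lower} gives a population on which the order $m^{-3/2}$ cannot
be improved by any valid deterministic symmetric rule that exceeds the existing
width by at most $O(m^{-1/2})$. This class includes admissible improvements of
the existing rule.
\end{itemize}

Section~\ref{sec:back} recalls IDEC and its calibration. Section~\ref{sec:rule}
constructs the new rule, Section~\ref{sec:unused} studies its unused budget, and
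Section~\ref{sec:concl} discusses the scope of the results. The proofs are
collected in Appendix~\ref{app:proofs}.

\section{Background}\label{sec:back}

We recall the objects and results of \citet{idec} that we need. All predictors
and the budget are fixed before calibration, and every probability statement is
conditional on the information used to fit them.

\subsection{Intervals of Measures and the Approximation Error}

At an input $x\in\mathcal X$, the network returns a vector $\pi(x)$ of $k$
strictly positive class probabilities. For a width $d\geq0$, the IDEC credal set
is the interval of measures \citep{derobertis}
\[
\mathcal K_d(\pi)=\Bigl\{h\Big/\sum_jh_j:\ \pi_j\leq h_j\leq(1+d)\pi_j,\
j=1,\ldots,k\Bigr\},
\]
and $\mathcal K_\infty(\pi)$ is the whole simplex. The reference set
$\mathcal P_{\rm ref}(x)$ is the convex hull of $J$ probability vectors. The
approximation error is
\[
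L_x(d)=\max_{q\in\mathcal P_{\rm ref}(x)}\
\min_{\tilde\pi\in\mathcal K_d(\pi(x))}\TV(q,\tilde\pi),
\]
where $\TV$ is the total variation distance. This is the quantity $D_\rho(x)$ of
\citet{idec}, with $\rho=\log(1+d)$. Distance to a convex set is a convex
function, so the maximum is attained at one of the $J$ reference vectors.

The inner minimum has a closed form \citep[Proposition~5.7]{idec}. Order the
classes by increasing $q_j/\pi_j$. Let $P_i,Q_i$ be the masses that $\pi,q$ give
to the first $i$ classes, and $P'_l,Q'_l$ the masses they give to the last $l$.
After rearrangement, the formula reads
\begin{equation}\label{eq:distance}
\min_{\tilde\pi\in\mathcal K_d(\pi)}\TV(q,\tilde\pi)
=\max_{1\leq i,l\leq k}
\left[\frac{(Q_i+Q'_l)P_i}{P_i+(1+d)P'_l}-Q_i\right]_+ .
\end{equation}

\begin{example}[Two Classes]\label{ex:binary}
Let $\pi=(p,1-p)$, and let the reference be the single vector $(q,1-q)$ with
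$q\geq p$. The largest probability of the first class in $\mathcal K_d(\pi)$ is
$w_p(d)=(1+d)p/(1+dp)$, so $L_x(d)=[q-w_p(d)]_+$. For $q=1$ and any fixed $d$,
this error tends to one as $p\downarrow0$.
\end{example}

\subsection{Calibration by Conformal Risk Control}

Let $X_1,\ldots,X_m$ be the calibration inputs and $X_{m+1}$ a new input. Write
\[
N=m+1,\qquad a=N\zeta,\qquad L_i=L_{X_i},\qquad S(d)=\sum_{i=1}^mL_i(d).
\]
For a sum $F$ of error curves and a level $b>0$, let
$F\inv(b)=\min\{d\geq0:F(d)\leq b\}$. For $1/N<\zeta<1$, the rule of
\citet{idec} is
\begin{equation}\label{eq:old}
\hat d=S\inv(a-1)=\min\left\{d\geq0:\frac{1+S(d)}{m+1}\leq\zeta\right\}.
\end{equation}
Their Theorem~5.8 states that $\E L_{m+1}(\hat d)\leq\zeta$ when the $N$ inputs
are exchangeable. For $\zeta\leq1/N$ they use the whole simplex. We keep that
convention, and assume $1/N<\zeta<1$ from now on.

\begin{definition}[Valid Rules and Unused Budget]
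A rule is a measurable map $\mathcal A:\mathcal X^m\to[0,\infty]$; in particular,
it is deterministic. It is symmetric if it does not depend on the order of its
arguments. Its unused budget is
\[
U_m(\mathcal A)=\zeta-\E L_{m+1}\bigl(\mathcal A(X_1,\ldots,X_m)\bigr).
\]
The rule is valid if $U_m(\mathcal A)\geq0$ under every exchangeable law.
\end{definition}

For $\mathbf x=(x_1,\ldots,x_N)$, let $\mathbf x_{-i}$ omit the $i$th input, and
put
\[
\Lambda_{\mathcal A}(\mathbf x)
=a-\sum_{i=1}^NL_{x_i}\bigl(\mathcal A(\mathbf x_{-i})\bigr).
\]
For a symmetric rule, exchangeability gives
\begin{equation}\label{eq:loo}
U_m(\mathcal A)=\frac1N\,\E\Lambda_{\mathcal A}(X_1,\ldots,X_N).
\end{equation}
A uniformly random ordering of a fixed $\mathbf x$ is exchangeable. Hence a
symmetric rule is valid exactly when $\Lambda_{\mathcal A}\geq0$ everywhere
\citep[Lemma~3.1]{bai}.

\section{Slope-Weighted Calibration}\label{sec:rule}

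We first describe the shape of the error curves. We then compute the total
held-out error exactly, and use the result to define the correction.

\subsection{Convexity of the Approximation Error}

Let $s_x(d)$ be the negative of the right derivative of $L_x$ at $d$. We call it
the slope, and write $s_i=s_{X_i}$.

\begin{lemma}[Shape of the Error Curves]\label{lem:shape}
For every $x$, the function $L_x$ is continuous, convex and nonincreasing on
$[0,\infty)$, takes values in $[0,1)$, and tends to zero at infinity. Its slope
is nonincreasing, is positive wherever $L_x$ is positive, and satisfies
\[
0\leq s_x(d)\leq\frac1{4(1+d)}.
\]
\end{lemma}

Consequently, a sum $F$ of error curves is strictly decreasing while it is
positive, and $F(F\inv(b))=\min\{b,F(0)\}$. Slopes are obtained by
differentiating the active terms in \eqref{eq:distance}. This regularity does not
permit a smaller constant in \eqref{eq:old}.

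\begin{proposition}[Failure of Smaller Constant Corrections]\label{prop:constant}
Let $1<a\leq m$ and $0\leq c<1$. There is a two-class IDEC problem for which the
rule $S\inv(a-c)$ is not valid.
\end{proposition}

A smaller correction must therefore be chosen from the data.

\subsection{An Identity for the Held-Out Errors}

Fix $N$ inputs, with curves $L_1,\ldots,L_N$, and set $T=\sum_{i=1}^NL_i$ and
$S_i=T-L_i$. If each input is held out in turn and the others are calibrated to
the level $b>0$, the total held-out error is
\[
H(b)=\sum_{i=1}^NL_i\bigl(S_i\inv(b)\bigr).
\]
For $0<v<T(0)-b$, let $t$ be the unique solution of $T(t)=b+v$, and define
\begin{equation}\label{eq:W}
W_b(v)=\frac{\sum_{i=1}^Ns_i(t)\,\ind\{L_i(t)\geq v\}}{\sum_{i=1}^Ns_i(t)}.
\end{equation}
For all other $v$, set $W_b(v)=0$.

\begin{proposition}[Exact Held-Out Error]\label{prop:identity}
For every $b>0$,
\[
H(b)=\min\{b,T(0)\}+\int_0^1W_b(v)\,\mathrm dv .
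\]
\end{proposition}

The bound $W_b\leq1$ gives $H(a-1)\leq a$, which is the guarantee for $\hat d$.
The identity also shows what that bound discards. The quantity $W_b(v)$ is the
probability that the error is at least $v$, when an input is drawn with
probability proportional to its slope. If $t$ did not vary with $v$, the integral
would be the slope-weighted mean of the errors.

\subsection{Selecting the Interval Width}

The weights in \eqref{eq:W} involve the new input, but they can be enclosed using
the calibration inputs alone. Put $v_0=[3-a]_+/2$. This number lies in $[0,1)$,
vanishes when $a\geq3$, and ensures that $a-2+v_0>0$. Define
\begin{equation}\label{eq:window}
d_-=S\inv(a+1),\qquad d_+=S\inv(a-2+v_0),
\end{equation}
and
\begin{equation}\label{eq:slopes}
\alpha_i=s_i(d_+),\qquad\beta_i=s_i(d_-),\qquad\kappa=\frac1{4(1+d_-)}.
\end{equation}
On $[d_-,d_+]$, the $i$th calibration slope lies in $[\alpha_i,\beta_i]$ and the
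slope at the new input lies in $[0,\kappa]$. The normalised slopes thus belong to
an interval of measures, this time on the inputs. For $A\subseteq\{1,\ldots,m\}$,
write $\alpha(A)=\sum_{i\in A}\alpha_i$, and similarly for $\beta(A)$. The upper
probability of $A$ together with the new input is
\[
\overline P(A)=\frac{\kappa+\beta(A)}{\kappa+\beta(A)+\alpha(A^c)},
\]
where the complement is taken among the calibration inputs.

\begin{definition}[Slope-Weighted Rule]
Let $A_v=\{i\leq m:L_i(d_-)\geq v\}$. The slope-weighted correction and width are
\begin{equation}\label{eq:new}
\overline c=v_0+\int_{v_0}^1\overline P(A_v)\,\mathrm dv,
\qquad
\tilde d=S\inv(a-\overline c)
=\min\left\{d\geq0:\frac{\overline c+S(d)}{m+1}\leq\zeta\right\}.
\end{equation}
\end{definition}

For $a\geq3$, the correction is the Choquet integral of the errors with respect
to this upper probability, with the new input assigned error one.

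\begin{theorem}[Reference Approximation Control with a Smaller Width]
\label{thm:valid}
Let $1/(m+1)<\zeta<1$, and suppose that $X_1,\ldots,X_{m+1}$ are exchangeable.
Then
\[
\E L_{m+1}(\tilde d)\leq\zeta .
\]
On every calibration sample $\tilde d\leq\hat d$, and the inequality is strict
whenever $\hat d>0$.
\end{theorem}

At every input, the new credal set is therefore contained in the old one. A set
of labels with lower probability at least $1-\gamma$ under the old set keeps this
property, so the smallest prediction region cannot grow. The consequences drawn
in \citet[Corollary~5.9]{idec} also remain available, since they use the width
only through the bound on the expected error. In particular, the reference lower
probability of the region is at least $1-\gamma-\zeta$ on average.

\begin{example}
Let $m=99$ and $\zeta=0.1$. Suppose that every input has $\pi=(1/2,1/2)$ and
reference $(1,0)$, so that $L_x(d)=1/(2+d)$. Then $\hat d=9$. We have $d_-=7$,
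$\kappa=1/32$ and $\sum_i\alpha_i=64/99$, which give
$\overline c=1/9+88/2147\simeq0.152$ and $\tilde d\simeq8.05$. The unused budget
falls from about $0.0091$ to about $0.00053$.
\end{example}

Algorithm~\ref{alg} summarises the procedure. Each evaluation of $S$ costs
$O(mJk^2)$ operations, as it does for $\hat d$. The additional work consists of
two root searches and $O(m\log m)$ operations. No further reference predictions
are required, and deployment is unchanged.

\begin{algorithm}[h]
\caption{Slope-weighted calibration of IDEC}\label{alg}
\begin{algorithmic}[1]
\Require Calibration curves $L_1,\ldots,L_m$; budget $\zeta\in(1/(m+1),1)$
\Ensure The width $\tilde d$
\State Set $a=(m+1)\zeta$ and $v_0=[3-a]_+/2$.
\State Find $d_-$ and $d_+$ in \eqref{eq:window} by bisection, and evaluate
\eqref{eq:slopes}.
\State Sort the values $L_i(d_-)$ and form cumulative sums of $\alpha_i$ and
$\beta_i$ in that order.
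\State Compute $\overline c$ by integrating the step function
$v\mapsto\overline P(A_v)$.
\State Return $S\inv(a-\overline c)$, found by bisection.
\end{algorithmic}
\end{algorithm}

\section{The Unused Budget}\label{sec:unused}

We now measure how much of the budget the new rule leaves, and whether another
rule could leave less.

\subsection{Upper Bounds}

Write $\alpha=\sum_{i\leq m}\alpha_i$ and $\beta=\sum_{i\leq m}\beta_i$, and let
\[
\omega=\max_{d\in\{d_-,d_+\}}\ \max_{i,j\leq m}\bigl(L_i(d)-L_j(d)\bigr)\leq1 .
\]

\begin{proposition}[Finite Sample Bound]\label{prop:finite}
If the inputs are exchangeable and $a\geq3$, then
\[
0\leq U_m(\tilde d)\leq\Pr\bigl(S(0)<a+1\bigr)
+\E\min\left\{1,\frac{1+\omega(\beta-\alpha)}{2\alpha^2}\right\},
\]
where the minimum is one when $\alpha=0$.
\end{proposition}

The first term accounts for samples on which zero width is already sufficient,
or nearly so. In the second, $\alpha$ is the total slope and $\beta-\alpha$ is
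its variation over a window on which $S$ changes by at most three.

For independent inputs distributed as $X$, let $R(d)=\E L_X(d)$ and let $R'$ be
its right derivative. We consider budgets $0<\zeta<R(0)$, which are those that
require a positive width. There is then a unique $d^\star>0$ with
$R(d^\star)=\zeta$.

\begin{theorem}[Rates for the Unused Budget]\label{thm:rate}
Suppose that the inputs are independent and identically distributed, and fix
$0<\zeta<R(0)$. As $m\to\infty$, the following hold, with constants depending on
the population and on $\zeta$.
\begin{enumerate}
\item[(i)] The existing rule satisfies $U_m(\hat d)=\Theta(m^{-1})$.
\item[(ii)] The slope-weighted rule satisfies $U_m(\tilde d)=O(m^{-3/2})$.
\item[(iii)] If $R'(d^\star+h)-R'(d^\star-h)=O(h)$ as $h\downarrow0$, then
$U_m(\tilde d)=O(m^{-2})$. For every population, this condition holds for
Lebesgue almost every $\zeta\in(0,R(0))$.
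\end{enumerate}
\end{theorem}

The two rates differ because of kinks. The window $[d_-,d_+]$ has length of order
$m^{-1}$, while its position typically fluctuates on the scale $m^{-1/2}$. It
therefore meets a kink of $R$ at $d^\star$ with probability of order $m^{-1/2}$.
Part (iii) allows every individual curve to have kinks, provided that they do not
concentrate at $d^\star$.

\begin{corollary}[Room for Further Improvement]\label{cor:room}
In the setting of Theorem~\ref{thm:rate}, let $\mathcal A_m\leq\tilde d$ be valid
rules. Then $\tilde d-\mathcal A_m=O_{\Pr}(m^{-3/2})$. Under the condition in
(iii), $\tilde d-\mathcal A_m=O_{\Pr}(m^{-2})$.
\end{corollary}

Thus any admissible rule obtained by further improving $\tilde d$ agrees with it
up to these orders.

\subsection{Limitations of Deterministic Calibration}

The next result shows that the cost of a kink is not specific to our
construction.

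\begin{theorem}[Optimality of the Exponent]\label{thm:lower}
Fix $0<\zeta<1/2$. There is a two-class IDEC problem with two equally likely
inputs and $R(0)>\zeta$ that has the following property. Let $K>0$, and let
$\mathcal A_m$ be valid symmetric rules satisfying
$\mathcal A_m\leq\hat d+K/\sqrt m$ on every calibration sample. Under independent
sampling,
\[
\liminf_{m\to\infty,\ m\text{ odd}}m^{3/2}\,U_m(\mathcal A_m)
\geq\frac{\zeta}{\sqrt{2\pi}} .
\]
\end{theorem}

The rules may use full knowledge of the two error curves, and need only be valid
for exchangeable laws on these two inputs. The theorem covers every symmetric
valid rule that is never wider than $\hat d$. Within this class, the exponent in
Theorem~\ref{thm:rate}(ii) is the best possible.

\subsection{Comparison with Recertification}\label{sec:recert}

Given a valid symmetric rule $\mathcal A$, recertification with equal sharing
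\citep[Equation~(3.7)]{bai} returns, at a calibration sample $\mathbf y$,
\begin{equation}\label{eq:recert}
\min\left\{d\leq\mathcal A(\mathbf y):
L_x(d)-L_x(\mathcal A(\mathbf y))\leq\frac{\Lambda_{\mathcal A}(\mathbf y,x)}N
\ \text{ for every }x\in\mathcal X\right\}.
\end{equation}
The resulting rule is again valid \citep[Theorem~3.2]{bai}. Let
$\mathcal A^{(r)}$ be the result of $r$ such steps from
$\mathcal A^{(0)}=\hat d$. As in that work, the iterates are assumed measurable.

\begin{proposition}[A Fixed Number of Recertification Steps]\label{prop:recert}
In the setting of Theorem~\ref{thm:rate}, suppose that $\Pr(L_X(d_0)=0)>0$ for
some $d_0<d^\star$. Then $U_m(\mathcal A^{(r)})=\Theta(m^{-1})$ for every fixed
$r$.
\end{proposition}

The hypothesis says that, for a positive fraction of inputs, the interval
contains the reference set at some width below $d^\star$. These inputs receive a
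share of the budget that they cannot use. The proposition does not concern the
limit $r\to\infty$, and we do not claim that $\tilde d$ dominates that limit. The
limit is, however, subject to Theorem~\ref{thm:lower}.

\section{Discussion and Conclusion}\label{sec:concl}

We have shown that the calibration guarantee of IDEC holds for a smaller width,
obtained by weighting the calibration errors by their slopes. The new rule
removes the leading term of the unused budget, and the remaining order is optimal
among deterministic symmetric improvements. The proofs of
Theorems~\ref{thm:valid} and~\ref{thm:rate} use IDEC only through
Lemma~\ref{lem:shape}. They therefore apply to conformal risk control for any
convex nonincreasing loss with values in $[0,1)$ that vanishes at infinity and
has a known Lipschitz constant, which then takes the place of $\kappa$.

The results have three limitations. The gain in width is of order $m^{-1}$, so it
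is small when $(m+1)\zeta$ is large. The guarantee averages over the calibration
sample, and does not remove the fluctuation of the error between samples. The
lower bound does not cover randomised rules, or rules that are sometimes much
wider than $\hat d$. We have not carried out an empirical evaluation.

Two questions remain. Can an explicit rule improve on $m^{-2}$ when the error
curves are smooth near $d^\star$, while remaining valid for all IDEC problems?
Does Proposition~\ref{prop:identity} have an analogue when a separate width is
calibrated for each class?

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Error Curves and Constant Corrections}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
Each bracketed term in \eqref{eq:distance} is continuous, convex and
nonincreasing in $d$, and tends to $-Q_i\leq0$. Taking positive parts and finitely
many maxima shows that $L_x$ is continuous, convex and nonincreasing, with limit
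zero. Since $\pi$ has full support, $\TV(q,\pi)<1$ for every $q$, so $L_x(0)<1$.
Convexity makes $s_x$ nonincreasing. If $s_x(d)=0$, then $L_x$ is constant on
$[d,\infty)$, and hence $L_x(d)=0$.

For the slope bound, let $d<d'$ and $\pi\leq h'\leq(1+d')\pi$. Set
$h_j=\min\{h'_j,(1+d)\pi_j\}$. Then $\pi\leq h\leq(1+d)\pi$ and
$1\leq h'_j/h_j\leq(1+d')/(1+d)$. After normalising $h$ and $h'$, the log odds of
any nonempty proper set of classes differ by at most $\log\{(1+d')/(1+d)\}$. The
logistic function is $1/4$-Lipschitz, so every element of $\mathcal K_{d'}(\pi)$
is within total variation distance $\frac14\log\{(1+d')/(1+d)\}$ of
$\mathcal K_d(\pi)$. By the triangle inequality, the same quantity bounds
$L_x(d)-L_x(d')$. Divide by $d'-d$ and let $d'\downarrow d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:constant}]
Put $\eta=(1-c)/2$, $p=\eta/2$ and $q=(a-c-\eta)/m\in(0,1)$. Using
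Example~\ref{ex:binary}, take one input with curve $1-w_p(d)$ and $m$ inputs with
curve $[q-w_\varepsilon(d)]_+$, where $0<\varepsilon<q$. When the first input is
held out, the calibration sum at zero is at most $mq<a-c$. The selected width is
zero, and the held-out error is $1-p$.

Let $d_1$ solve $1-w_p(d_1)=\eta$; it does not depend on $\varepsilon$. When any
other input is held out, the calibration sum at $d_1$ is at most $\eta+mq=a-c$.
The held-out error is then at least $q-w_\varepsilon(d_1)$. The total is at least
$1-p+mq-mw_\varepsilon(d_1)=a+\eta/2-mw_\varepsilon(d_1)$, which exceeds $a$ for
small $\varepsilon$. By \eqref{eq:loo}, the rule is not valid.
\end{proof}

\subsection{The Held-Out Identity and Validity}

\begin{proof}[Proof of Proposition~\ref{prop:identity}]
If $T(0)\leq b$, all the widths $S_i\inv(b)$ are zero and $H(b)=T(0)$. Otherwise,
let $e=T\inv(b)$, so that $T(e)=b$. Since $S_i\leq T$, we have
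$S_i\inv(b)\leq e$. Moreover,
\[
t\geq S_i\inv(b)\iff S_i(t)\leq b\iff L_i(t)\geq T(t)-b .
\]
The curves are Lipschitz, and therefore
\[
L_i\bigl(S_i\inv(b)\bigr)
=L_i(e)+\int_0^es_i(t)\,\ind\{L_i(t)\geq T(t)-b\}\,\mathrm dt .
\]
Summing over $i$ gives
\[
H(b)=b+\int_0^eW_b\bigl(T(t)-b\bigr)\sum_{i=1}^Ns_i(t)\,\mathrm dt .
\]
The map $t\mapsto T(t)-b$ is absolutely continuous and strictly decreasing from
$[0,e]$ onto $[0,T(0)-b]$, with derivative $-\sum_is_i(t)$ almost everywhere. The
last integral thus equals $\int_0^{T(0)-b}W_b(v)\,\mathrm dv$. Finally, $W_b(v)$
vanishes for $v\geq1$ and for $v\geq T(0)-b$.
\end{proof}

For a calibration sample, we also define
\[
B_v=\{i:L_i(d_+)\geq v\},\qquad
\underline P(B)=1-\overline P(B^c)
=\frac{\alpha(B)}{\kappa+\beta(B^c)+\alpha(B)} .
\]
Given $N$ inputs, a superscript $(j)$ marks a quantity computed from the sample
that omits input $j$.

\begin{lemma}[Enclosure of the Slope Weights]\label{lem:enclosure}
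Let $c\in[0,1]$ and $b=a-c$. For every $j\leq N$ and every $v\in(v_0,1)$ with
$v<T(0)-b$,
\[
\underline P^{(j)}\bigl(B_v^{(j)}\bigr)\leq W_b(v)
\leq\overline P^{(j)}\bigl(A_v^{(j)}\bigr).
\]
\end{lemma}

\begin{proof}
Fix $j$ and drop the superscript. Let $T(t)=b+v$. Then
\[
S_j(t)=a-c+v-L_j(t)\in[a-2+v_0,\ a+1].
\]
The lower endpoint is positive, and $S_j$ is strictly decreasing while positive.
Hence $d_-\leq t\leq d_+$. By Lemma~\ref{lem:shape},
$\alpha_i\leq s_i(t)\leq\beta_i$ for $i\neq j$, $0\leq s_j(t)\leq\kappa$, and
\[
B_v\subseteq\{i\neq j:L_i(t)\geq v\}\subseteq A_v .
\]
Writing $s(A)=\sum_{i\in A}s_i(t)$, we obtain
\[
\frac{s(B_v)}{s(B_v)+s(B_v^c)+s_j(t)}\leq W_b(v)
\leq\frac{s_j(t)+s(A_v)}{s_j(t)+s(A_v)+s(A_v^c)} .
\]
The ratio $y/(y+z)$ is nondecreasing in $y$ and nonincreasing in $z$. Inserting
the bounds on the slopes proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
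Fix $N$ inputs. Let $c=\min_j\overline c^{(j)}\in[0,1]$, attained at $j$. Apply
Proposition~\ref{prop:identity}, using $W_{a-c}\leq1$ on $(0,v_0]$ and
Lemma~\ref{lem:enclosure} on $(v_0,1)$. Where the lemma does not apply,
$W_{a-c}$ is zero. This gives
\[
H(a-c)\leq a-c+\overline c^{(j)}=a .
\]
For every $i$ we have $\overline c^{(i)}\geq c$, and hence
$\tilde d^{(i)}\geq S_i\inv(a-c)$. It follows that
\[
\sum_{i=1}^NL_i\bigl(\tilde d^{(i)}\bigr)\leq H(a-c)\leq a .
\]
The rule is symmetric, so \eqref{eq:loo} proves the guarantee.

Since $\overline c\leq1$, we have $\tilde d\leq\hat d$. Suppose that $\hat d>0$.
Then $S(0)>0$, so $S(d_+)>0$ and $\alpha=\sum_i\alpha_i>0$. On the nonempty
interval $\max\{v_0,\max_iL_i(0)\}<v<1$, the set $A_v$ is empty and
$\overline P(A_v)=\kappa/(\kappa+\alpha)<1$. Thus $\overline c<1$, and
$S(\hat d)=a-1<a-\overline c$. Continuity of $S$ gives $\tilde d<\hat d$.
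\end{proof}

\subsection{Upper Bounds on the Unused Budget}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
The first inequality is Theorem~\ref{thm:valid}. For the second, note that
$v_0=0$, and introduce the auxiliary rule
\[
\underline c=\int_0^1\underline P(B_v)\,\mathrm dv,\qquad
\check d=S\inv(a-\underline c).
\]
We show that $\check d$ exhausts the budget, apart from the boundary term, and
that it is close to $\tilde d$.

Fix $N$ inputs with $T(0)\geq a+1$, and let $c=\max_j\underline c^{(j)}$. Since
$T(0)-(a-c)\geq1$, Lemma~\ref{lem:enclosure} applies to every $v\in(0,1)$. With
Proposition~\ref{prop:identity}, it gives $H(a-c)\geq a-c+c=a$. Also
$\check d^{(i)}\leq S_i\inv(a-c)$ for every $i$, so
$\sum_iL_i(\check d^{(i)})\geq a$. By exchangeability and $T\geq S$,
\begin{equation}\label{eq:aux}
\E L_{m+1}(\check d)\geq\zeta\Pr\bigl(T(0)\geq a+1\bigr)
\geq\zeta-\Pr\bigl(S(0)<a+1\bigr).
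\end{equation}

Now fix a calibration sample with $\alpha>0$, and put $\mu(A)=\alpha(A)/\alpha$.
With $\varepsilon=\kappa+\beta(A)-\alpha(A)$,
\[
0\leq\overline P(A)-\mu(A)
=\frac{\varepsilon\,\alpha(A^c)}{\alpha(\alpha+\varepsilon)}
\leq\frac{\kappa+(\beta-\alpha)\,\ind\{A\neq\varnothing,\ A^c\neq\varnothing\}}
{\alpha}.
\]
Taking complements gives the same bounds for $\mu(A)-\underline P(A)$. The values
of $v$ for which $A_v$ is nonempty and proper form an interval of length at most
$\omega$, and the same holds for $B_v$. Furthermore, $\alpha_i\leq\kappa$ and
$S(d_-)-S(d_+)\leq3$ give
\[
0\leq\int_0^1\bigl(\mu(A_v)-\mu(B_v)\bigr)\,\mathrm dv
=\frac1\alpha\sum_{i=1}^m\alpha_i\bigl(L_i(d_-)-L_i(d_+)\bigr)
\leq\frac{3\kappa}\alpha .
\]
Adding the three contributions,
\[
0\leq\overline c-\underline c\leq\frac{5\kappa+2\omega(\beta-\alpha)}\alpha .
\]
We have $d_-\leq\check d\leq\tilde d\leq d_+$ and
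$S(\check d)-S(\tilde d)\leq\overline c-\underline c$. On this window the slope
of $S$ is at least $\alpha$, while that of $L_{m+1}$ is at most $\kappa\leq1/4$.
Therefore
\[
L_{m+1}(\check d)-L_{m+1}(\tilde d)
\leq\frac{\kappa(\overline c-\underline c)}\alpha
\leq\frac{1+\omega(\beta-\alpha)}{2\alpha^2}.
\]
The left side is always at most one. Take expectations and use \eqref{eq:aux}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Take $m$ large enough that $a\geq3$. The letters $C$ and $\lambda$ denote
positive constants that do not depend on $m$ and may change between lines.

\emph{Localisation.}
Choose $\eta\in(0,d^\star)$ with $R(d^\star+\eta)>0$; any smaller $\eta$ will
also do. Put $I=[d^\star-\eta,d^\star+\eta]$ and $g=\E s_X(d^\star+\eta)$.
Lemma~\ref{lem:shape} gives $g>0$. By dominated convergence,
$-R'(d)=\E s_X(d)\geq g$ on $[0,d^\star+\eta]$. Let $\mathcal E$ be the event
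that
\[
S(d^\star-\eta)>a+1,\qquad S(d^\star+\eta)<a-2,\qquad
\sum_{i=1}^ms_i(d^\star+\eta)\geq\frac{mg}2 .
\]
Since $R(d^\star-\eta)>\zeta>R(d^\star+\eta)$, Hoeffding's inequality gives
$\Pr(\mathcal E^c)\leq Ce^{-\lambda m}$. On $\mathcal E$, we have
$[d_-,d_+]\subseteq I$, $S(d_-)=a+1$, $S(d_+)=a-2$ and $\alpha\geq mg/2$.
Proposition~\ref{prop:finite} yields
\begin{equation}\label{eq:reduce}
U_m(\tilde d)\leq\frac C{m^2}
\Bigl(1+\E\bigl[\omega(\beta-\alpha)\ind_{\mathcal E}\bigr]\Bigr).
\end{equation}

\emph{The case of zero variance.}
Suppose that $L_X(d^\star)=\zeta$ almost surely. Then $S(d^\star)=a-\zeta$, so
$d^\star\in[d_-,d_+]$ on $\mathcal E$. The window has length at most $3/\alpha$,
and the curves are monotone, $1/4$-Lipschitz and equal at $d^\star$. Hence
$\omega\leq3/(4\alpha)$. Since $\beta\leq m/4$, we obtain
$\omega(\beta-\alpha)\leq3/(8g)$ on $\mathcal E$. By \eqref{eq:reduce},
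$U_m(\tilde d)=O(m^{-2})$, which gives the rates in (ii) and (iii) in this case.

\emph{The case of positive variance.}
The variance of $L_X(t)$ is continuous in $t$. By decreasing $\eta$, we may
assume that it is bounded away from zero on $I$. Let
$V(t)=\sum_{i=1}^{m-1}L_i(t)$. We claim that
\begin{equation}\label{eq:anti}
\Pr\bigl(V(t)\in[a-3,a+1]\bigr)
\leq\frac C{\sqrt m}\,e^{-\lambda m(t-d^\star)^2},\qquad t\in I .
\end{equation}
Split $V(t)$ into two independent sums whose numbers of terms differ by at most
one. By the Berry--Esseen theorem, each sum falls in any given interval of length
four with probability at most $C/\sqrt m$, uniformly over $t\in I$. Every point
of $[a-3,a+1]$ is within three of $(m-1)\zeta$, and
$|R(t)-\zeta|\geq g|t-d^\star|$. On the event in \eqref{eq:anti}, one of the two
sums therefore differs from its mean by at least $y/2$, where
$y=[(m-1)g|t-d^\star|-3]_+$. For either sum, Hoeffding's inequality bounds the
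probability of this by $2e^{-y^2/(2m)}$. Conditionally on that sum, the other must
fall in an interval of length four. The probability in \eqref{eq:anti} is thus at
most $Cm^{-1/2}e^{-y^2/(2m)}$. The inequality $[z-3]_+^2\geq z^2/2-9$, for
$z\geq0$, proves the claim.

The slope $s_x$ is nonincreasing and right continuous, so it defines a measure
$\nu_x$ on $(0,\infty)$ by $\nu_x((u,t])=s_x(u)-s_x(t)$. Let $\nu=\E\nu_X$. Then
$\nu((u,t])=R'(t)-R'(u)$, and $\nu$ has total mass at most $1/4$. On
$\mathcal E$, every $t\in(d_-,d_+]$ belongs to $I$ and satisfies
$S(t)\in[a-2,a+1]$. Consequently, on $\mathcal E$,
\[
\beta-\alpha=\sum_{i=1}^m\nu_{X_i}\bigl((d_-,d_+]\bigr)
\leq\sum_{i=1}^m\int_I\ind\bigl\{S(t)-L_i(t)\in[a-3,a+1]\bigr\}\,
\nu_{X_i}(\mathrm dt).
\]
The process $S-L_i$ is independent of $X_i$ and has the law of $V$. Taking
expectations, and using \eqref{eq:reduce}, \eqref{eq:anti} and $\omega\leq1$,
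\begin{equation}\label{eq:master}
U_m(\tilde d)\leq\frac C{m^2}
+\frac C{m^{3/2}}\int_Ie^{-\lambda m(t-d^\star)^2}\,\nu(\mathrm dt).
\end{equation}
The integral is at most $1/4$, which proves (ii). Under the condition in (iii),
$\nu(\{t:|t-d^\star|<h\})\leq Ch$ for every $h>0$. Splitting the integral
according to the integer part of $\sqrt m\,|t-d^\star|$ bounds it by
$\sum_{n\geq0}e^{-\lambda n^2}C(n+1)/\sqrt m$. Thus \eqref{eq:master} is
$O(m^{-2})$.

\emph{Almost every budget.}
The monotone function $R'$ has a finite derivative outside a Lebesgue null set.
The condition in (iii) can fail only if $d^\star$ belongs to that set. Its image
under the Lipschitz function $R$ is null, which completes the proof of (iii).

\emph{The existing rule.}
By independence,
$U_m(\hat d)=U_m(\tilde d)+\E[R(\tilde d)-R(\hat d)]$. On $\mathcal E$, both
widths lie in $I$ and $S(\tilde d)-S(\hat d)=1-\overline c$. On $I$, the slope of
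$S$ is then between $mg/2$ and $m/4$, and that of $R$ is between $g$ and $1/4$.
Hence, on $\mathcal E$,
\[
\frac{4g(1-\overline c)}m\leq R(\tilde d)-R(\hat d)\leq\frac1{2gm}.
\]
The upper bound and (ii) give $U_m(\hat d)=O(m^{-1})$. For the lower bound, the
denominator of $\overline P(A_v)$ is at most $N/4$. On $\mathcal E$, therefore,
\[
1-\overline c\geq\frac4N\int_0^1\alpha(A_v^c)\,\mathrm dv
=\frac4N\sum_{i=1}^m\alpha_i\bigl(1-L_i(d_-)\bigr)
\geq\frac4N\sum_{i=1}^ms_i(d^\star+\eta)\bigl(1-L_i(0)\bigr).
\]
The last summands are bounded, and their mean is positive because $g>0$ and
$L_X(0)<1$. Thus $\E[(1-\overline c)\ind_{\mathcal E}]$ is bounded away from zero
for large $m$. Since $U_m(\tilde d)\geq0$ and $R(\tilde d)\geq R(\hat d)$ on
every sample, this proves (i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:room}]
Validity gives $\E[R(\mathcal A_m)-R(\tilde d)]\leq U_m(\tilde d)$. The integrand
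is nonnegative, and on $\mathcal E$ it is at least $g(\tilde d-\mathcal A_m)$.
Apply Markov's inequality, Theorem~\ref{thm:rate} and
$\Pr(\mathcal E^c)\to0$.
\end{proof}

\subsection{Lower Bounds on the Unused Budget}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $p=(1-2\zeta)/3$ and $\mathcal X=\{0,1\}$. Both inputs have $\pi=(p,1-p)$.
Their references are single vectors with first coordinates $2p$ and $2p+2\zeta$,
respectively. The variable $u=w_p(d)-2p\geq-p$ is an increasing and
$1$-Lipschitz function of $d$. By Example~\ref{ex:binary}, the errors at inputs
$0$ and $1$ are
\[
[-u]_+\qquad\text{and}\qquad[2\zeta-u]_+ .
\]
In particular, $R(0)=\zeta+p>\zeta$.

Let $m$ be odd and large, so that $N$ is even. A symmetric rule is described by
the values $u_0,\ldots,u_m$ that it selects when the calibration sample contains
$0,\ldots,m$ ones. For $N$ inputs containing $n$ ones, validity requires
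\[
\Lambda_n=a-n[2\zeta-u_{n-1}]_+-(N-n)[-u_n]_+\geq0 ,
\]
where terms with coefficient zero are omitted. By \eqref{eq:loo},
\begin{equation}\label{eq:binomial}
U_m(\mathcal A_m)=\frac{2^{-N}}N\sum_{n=0}^N\binom Nn\Lambda_n .
\end{equation}

At $n=N/2$ we have $a=2\zeta n$, so $\Lambda_{N/2}\geq0$ forces
$u_{N/2-1}\geq0$. Let $n_0$ be the least index with $u_{n_0}\geq0$, and put
$z=m/2-n_0$. Then $z\geq1/2$. We also have
\begin{equation}\label{eq:z}
z\leq\frac{1+K\sqrt m}{2\zeta}.
\end{equation}
Indeed, suppose otherwise, and let $u'=-(K\sqrt m+\zeta)/m$, which exceeds $-p$
for large $m$. With $n_0$ ones, the calibration sum at $u'$ is
$2\zeta n_0-mu'=a-2\zeta z+K\sqrt m<a-1$. The rule $\hat d$ therefore selects a
value at most $u'$. This gives $u_{n_0}\leq u'+K/\sqrt m<0$, a contradiction.

For $0\leq n\leq n_0$, define $e_n=\min\{u_n,0\}+\zeta(1-2n/m)$. Then
$e_{n_0}=2\zeta z/m$. For $1\leq n\leq n_0$ we have $u_{n-1}<0$. Together with
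the identity
\[
n\zeta\Bigl(1-\frac{2(n-1)}m\Bigr)+(N-n)\zeta\Bigl(1-\frac{2n}m\Bigr)
=a-2\zeta n,
\]
this gives $\Lambda_n=ne_{n-1}+(N-n)e_n$ for $0\leq n\leq n_0$. Equivalently,
\[
\frac1N\binom Nn\Lambda_n=\binom m{n-1}e_{n-1}+\binom mne_n .
\]
The alternating sum of these equations telescopes. Since every $\Lambda_n$ is
nonnegative, \eqref{eq:binomial} yields
\[
U_m(\mathcal A_m)
\geq\frac{2^{-N}}N\sum_{n=0}^{n_0}(-1)^{n_0-n}\binom Nn\Lambda_n
=2^{-N}\binom m{n_0}e_{n_0}
=\frac{\zeta z}m\,2^{-m}\binom m{n_0}.
\]
By the local de Moivre--Laplace theorem, uniformly over the range of $z$,
\[
2^{-m}\binom m{n_0}=(1+o(1))\sqrt{\frac2{\pi m}}\;e^{-2z^2/m}.
\]
The function $z\mapsto ze^{-2z^2/m}$ is log-concave, so its minimum over this
range is attained at an endpoint. At $z=1/2$ it tends to $1/2$, and at the
endpoint in \eqref{eq:z} it tends to infinity. Hence
$U_m(\mathcal A_m)\geq(1+o(1))\,\zeta\,(2\pi)^{-1/2}m^{-3/2}$.
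\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:recert}]
Since $\mathcal A^{(r)}\leq\hat d$, the upper bound follows from
Theorem~\ref{thm:rate}(i). For the lower bound, use the event $\mathcal E$ from
the proof of that theorem, with $\eta<d^\star-d_0$. Fix an input $x_0$ with
$\sigma=s_{x_0}(d^\star+\eta)>0$.

Let $\mathbf y$ be a calibration sample in $\mathcal E$.
Proposition~\ref{prop:identity} with $b=a-1$ gives
$\Lambda_{\mathcal A^{(0)}}(\mathbf y,x_0)\leq1$. The widths do not increase
along the iteration, so the same bound holds for every iterate. The constraint
at $x_0$ in \eqref{eq:recert} shows that each step lowers the width at
$\mathbf y$ by at most $1/(N\sigma)$. For large $m$, it follows that
$\mathcal A^{(r)}(\mathbf y)\geq d^\star-\eta-r/(N\sigma)\geq d_0$.

Put $\theta=\Pr(L_X(d_0)=0)$. Let $\mathcal G$ be the event that all $N$
leave-one-out samples lie in $\mathcal E$ and that at least $\theta N/2$ of the
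inputs have zero error at $d_0$. By a union bound and Hoeffding's inequality,
$\Pr(\mathcal G^c)$ is exponentially small in $m$. On $\mathcal G$, the held-out
errors of those inputs remain zero during the first $r$ steps. At step $l+1$,
every other held-out error increases by at most
$\Lambda_{\mathcal A^{(l)}}/N$. Thus
$\Lambda_{\mathcal A^{(l+1)}}\geq(\theta/2)\Lambda_{\mathcal A^{(l)}}$ on
$\mathcal G$, for $l<r$. Using \eqref{eq:loo} and
$0\leq\Lambda_{\mathcal A^{(l)}}\leq N$,
\[
U_m(\mathcal A^{(r)})\geq(\theta/2)^r\bigl(U_m(\hat d)-\Pr(\mathcal G^c)\bigr).
\]
Theorem~\ref{thm:rate}(i) completes the proof.
\end{proof}

\end{document}
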